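# PAY IN LAG, GAIN IN AREA: EXACT LIMITS OF DATA ALLOCATION FOR CONVEX MULTI-TASK GRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data allocation aims to train faster than the uniform mixture while leaving no task behind. Recent guarantees compare each update with a hypothetical uniform update from the same checkpoint, so they do not say how the two complete runs compare. We determine the trade-off between complete runs for $K$ convex tasks trained by gradient flow. Every schedule obeys an **area law** that involves only learning curves and the lag of the worst task. For $K\ge4$ the law is also sufficient: any continuous curve that lies below the uniform curve and obeys the law is realized, to arbitrary accuracy, by some smooth convex instance and some schedule.

Suppose the uniform run has excess loss $t^{-a}$ with $0<a<1$. If no task may ever lag, the sharp asymptotic bound on the speed-up is the root $s>1$ of $a(s-1)=K(s^a-1)$. Any fixed positive lag allowance raises the best possible exponent from $a$ to $a/(1-a)$. We also give a pair of instances on which a schedule achieves an arbitrarily large speed-up that no online allocator can reliably find.

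## 1 INTRODUCTION

Multi-task training must divide a finite budget among tasks that share parameters. A good division should reach a given average loss sooner than the uniform mixture, and it should not sacrifice any task to do so. Anonymous (2027) calls the second requirement *no task left behind* and builds an allocator, Primal-Dual Curvature Matching (PDCM), around it.

The analysis of PDCM measures lag one step at a time, against a uniform update from the allocator's own checkpoint. Its experiments measure lag against a separate uniform run, which is the comparison a practitioner cares about. Once the runs separate, these are different quantities. This leaves the basic question open: *how much faster than the uniform run can any schedule be, if no task may fall far behind that run?*

We answer this question for convex losses under gradient flow. The answer is one inequality between two areas on a learning-curve plot. It contains no dimension, curvature or mixing law. Necessity has a short proof, and most of our work shows that no further restriction exists.

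Our contributions are the following.

- **A characterization.** Every schedule obeys the area law (Theorem 1). For $K\ge4$, the law describes exactly the closure of the improved learning curves that convex instances can produce under a given lag allowance (Theorem 2).
- **Sharp speed limits.** For power laws with $0<a<1$, we obtain the optimal exponents and leading constants, with and without lag (Corollary 1). For $a=1/2$ the zero-lag speed-up limit is $(2K-1)^2$. Imposing the one-step constraint at every instant lowers the limit on a sustained speed-up to at most $4K$ (Proposition 1).
- **Two-task examples.** A fixed planar instance achieves the improved exponent up to logarithms (Proposition 2). A pair of instances in $\mathbb R^3$ shows that large speed-ups can require foresight (Theorem 3).

## 2 BACKGROUND

An *instance* consists of losses $L_1,\dots,L_K$ on $\mathbb R^n$, with $K\ge2$, and an initial point $\theta_0$.

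**Assumption 1** (Convex tasks)**.** *Each $L_k$ is convex, twice continuously differentiable and bounded below.*

The improvement from one gradient step is then concave in the allocation, as PDCM assumes. Write $L=\frac1K\sum_kL_k$, $L^\star=\inf L$ and $u=(1/K,\dots,1/K)$.

A *schedule* is a measurable map $p:[0,T]\to\Delta_K$ into the simplex. It may depend on the whole instance. Its run $\theta$ and the uniform run $\phi$ solve

$$\dot\theta_t=-\sum_k p_k(t)\nabla L_k(\theta_t),\qquad \dot\phi_t=-\nabla L(\phi_t),\qquad \phi_0=\theta_0 .$$

Any rule whose update is a convex combination of task gradients, such as MGDA (Sener & Koltun, 2018), generates a schedule. We continue the uniform run for all $t\ge0$. The two *learning curves* are

$$e(t)=L(\phi_t)-L^\star,\qquad m(t)=L(\theta_t)-L^\star .$$

It is classical that $e$ is convex and nonincreasing with limit zero (Brézis, 1973). The *lead* of task $k$ and the *lag* of the run are

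$$\ell_k(t)=L_k(\phi_t)-L_k(\theta_t),\qquad \lambda(t)=\max_k\,[-\ell_k(t)]_+ .$$

The mean lead is $e-m$. If the uniform improvements in PDCM's cumulative constraint are read from a parallel run, that constraint telescopes to $\lambda(T)\le\epsilon$. We allow a time-dependent allowance $\lambda(t)\le\epsilon(t)$.

## 3 THE AREA LAW

**Theorem 1** (Area law)**.** *Under Assumption 1, every schedule satisfies, for all $t\le T$,*

$$\int_t^\infty[e(r)-m(t)]_+\,dr\;\le\;(K-1)\int_0^t\big(e(r)-m(r)+\lambda(r)\big)\,dr. \tag{1}$$

The left side is the area between the future uniform curve and the level the schedule has already reached. The integrand on the right bounds the gap between the mean lead and the smallest lead. A large advantage at time $t$ therefore requires that the tasks were treated unequally before $t$.

**Remark** (Discrete steps)**.** For $\beta$-smooth convex losses and full-gradient steps of a fixed size $\eta\le1/\beta$,

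$$\sum_{r>T}[e_r-m_T]_+\le (K-1)\sum_{t=1}^T(e_t-m_t+\lambda_t)+e_0 . \tag{2}$$

Appendix A proves both (1) and (2).

For the converse we prescribe the curves. Let $e:[0,\infty)\to[0,\infty)$ be continuous, convex and nonincreasing with limit zero. Let $m,\epsilon:[0,T]\to[0,\infty)$ be continuous, with $m\le e$.

**Definition 1.** The triple $(e,m,\epsilon)$ is *$K$-attainable* if, for every $\gamma>0$, there are a $K$-task instance satisfying Assumption 1 and a schedule such that:

- the uniform curve is within $\gamma$ of $e$ on $[0,\infty)$;
- the schedule's curve is within $\gamma$ of $m$ on $[0,T]$;
- the lag is at most $\epsilon+\gamma$ on $[0,T]$.

**Theorem 2** (Attainable learning curves)**.** *Let $K\ge4$. A triple $(e,m,\epsilon)$ as above is $K$-attainable if and only if*

$$\int_t^\infty[e(r)-m(t)]_+\,dr\;\le\;(K-1)\int_0^t\big(e(r)-m(r)+\epsilon(r)\big)\,dr\qquad\text{for all }t\le T. \tag{3}$$

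The proof is in Appendix B. The difficulty is that convexity relates every point of a run to every other point, while the lag constraint compares points only at equal times. We remove the relations between different times with a two-dimensional clock that moves along a parabola. One fixed convex function can then act as a moving wall, which steers the scheduled run and never touches the uniform run.

**Remark.** Theorem 2 ranges over instances, and a particular instance may allow no gain. The constructed instances depend on $T$ and $\gamma$, and they have large curvature and strongly opposed task gradients. We do not prove the converse for $K=2,3$.

### 3.1 Power-Law Learning Curves

For $0<a<1$, let $s^\star=s^\star(K,a)$ be the unique root $s>1$ of

$$a(s-1)=K(s^a-1). \tag{4}$$

Then $s^\star(K,1/2)=(2K-1)^2$, and $s^\star\sim(K/a)^{1/(1-a)}$ as $K\to\infty$.

**Corollary 1** (Speed limits)**.** *Let $0<a<1$.*

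*(i) Fix an instance satisfying Assumption 1 with $e(t)\sim t^{-a}$. For a constant $\epsilon\ge0$, let $m^\star_\epsilon(T)$ be the infimum of $m(T)$ over schedules with $\lambda\le\epsilon$ on $[0,T]$. As $T\to\infty$,*

$$m_0^\star(T)\ge(1-o(1))\,(s^\star T)^{-a},$$

$$m_\epsilon^\star(T)\ge(1-o(1))\left(\frac{a}{(1-a)(K-1)\,\epsilon T}\right)^{a/(1-a)}\qquad(\epsilon>0).$$

*(ii) Let $K\ge4$, $e(t)=(1+t)^{-a}$ and $\epsilon\ge0$. There is a curve $m$, asymptotic to the corresponding bound in (i), such that $(e,m,\epsilon)$ is $K$-attainable on every finite horizon.*

In this range, a schedule that never leaves a task behind cannot improve the scaling exponent. The factor of compute it can save is nevertheless superlinear in $K$.

**Remark.** The restriction $a<1$ is necessary. For $K\ge4$ and $\epsilon=0$, the construction in (ii) gives $m(t)=(1+t)^{-K}$ when $a=1$. When $a>1$, it gives a curve that reaches zero in finite time.

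### 3.2 The Cost of the One-Step Constraint

PDCM's comparator set is defined by a per-round certificate. With zero budget and infinitesimal steps, that certificate reads

$$\big\langle\nabla L_k(\theta_t),\,-\dot\theta_t-\nabla L(\theta_t)\big\rangle\ge0\qquad\text{for all }k. \tag{5}$$

**Proposition 1.** *Under Assumption 1, suppose a schedule on $[0,\infty)$ satisfies (5) almost everywhere. If $e(t)\sim t^{-a}$ and $m(t)\sim(st)^{-a}$ with $0<a<1$, then $s\le2K/(1-a)$.*

The bound also holds for limits of such curves in the sense of Definition 1. For large $K$, the certificate therefore excludes most of the speed-up allowed by the comparison between complete runs. Appendix C proves Corollary 1 and Proposition 1.

## 4 TWO-TASK EXAMPLES

### 4.1 Changing the Exponent on a Fixed Instance

The change of exponent does not require the elaborate instances of Theorem 2.

**Proposition 2.** *For every $0<a<1$ and $\epsilon>0$, there is a two-task instance on $\mathbb R^2$ satisfying Assumption 1, with $e(t)=\Theta(t^{-a})$ as $t\to\infty$, that has the following property. For every large $T$, some schedule has $\lambda\le\epsilon$ on $[0,T]$, $\lambda(T)=0$, and*

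$$m(T)=O\big((\log^2T/T)^{a/(1-a)}\big).$$

The schedule trains on task 1 for almost the whole run and then briefly on task 2.

### 4.2 Online Allocators

Call an allocator *online* if it has the following property for each value of its random seed. Whenever two instances share $\theta_0$ and agree on an open set containing it, the two runs coincide until they leave that set. Such an allocator may use exact values and derivatives of all losses at the points it has visited.

**Theorem 3** (Speed-ups can require foresight)**.** *There is an absolute constant $c_0>0$ such that, for all $T>0$ and $0<\gamma<1$, two two-task instances on $\mathbb R^3$ satisfy Assumption 1, have $e(0)>0$, and have these properties.*

*(i) On each instance, some schedule has $m=0$ on $[\gamma T,T]$ and $\lambda(T)=0$.*

*(ii) Every online allocator, whatever lag it incurs, has $m(T)\ge c_0\,e(0)$ with probability at least $1/2$ on one of the two instances.*

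Appendix D proves both results.

## 5 RELATED WORK

**Data mixtures and task sampling.** The constraint studied here comes from Anonymous (2027), whose regret theorem concerns one-step counterfactuals and assumes bounded dual variables. Kurin et al. (2022) and Chen et al. (2025) document the strength of uniform weighting. Das et al. (2026) analyze bilevel updates of mixture weights, and Corrado et al. (2026) sample tasks by their return gaps. Dai & Zheng (2026) and Wen et al. (2026) optimize mixtures or schedules within specific models. Sweeney (2026) predicts local order effects from Lie brackets. We know of no earlier characterization of attainable learning curves under a per-task lag constraint.

**Learning against a baseline.** Even-Dar et al. (2008) and Wu et al. (2016) trade regret against safety relative to a baseline. In those models, the learner's actions do not change a shared state that determines later rewards.

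**Convex dynamics.** Theorem 1 combines standard evolution variational inequalities (Brézis, 1973; Ambrosio et al., 2008). Suggala et al. (2018) use related distance estimates to compare optimization and regularization paths. Building convex functions around prescribed trajectories is central to Taylor et al. (2017) and Bolte & Pauwels (2020). Separable hinge-like functions are familiar hard instances (e.g., Jung et al., 2026), and our walls are smooth relatives of the sweeping process of Moreau (1977).

## 6 CONCLUSION

For convex gradient flow with at least four tasks, one area inequality determines which improvements over the uniform run are attainable under a given lag allowance. For exponents below one, zero lag permits only a constant speed-up, while temporary lag can change the exponent. Online allocators cannot always find these gains. Our results do not cover nonconvex losses or mini-batch noise. Because (1) involves only learning curves, it can be tested directly in those settings.

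## A PROOF OF THE AREA LAW

*Proof of Theorem 1.* By convexity, for almost every $t$,

$$\frac{d}{dt}\tfrac12\|\theta-\phi\|^2=\sum_kp_k\langle\nabla L_k(\theta),\phi-\theta\rangle+\langle\nabla L(\phi),\theta-\phi\rangle\le\sum_kp_k\ell_k-(e-m).$$

The leads sum to $K(e-m)$ and each is at least $-\lambda$. Each is therefore at most $K(e-m)+(K-1)\lambda$. Integrating shows that $\frac12\|\theta_t-\phi_t\|^2$ is at most the right side of (1).

Now fix $t$. Convexity gives $\frac{d}{dr}\frac12\|\phi_r-\theta_t\|^2\le m(t)-e(r)$. For any $r_0\ge0$, the set $\{r\ge r_0:e(r)>m(t)\}$ is empty or an interval starting at $r_0$. Integrating over it gives

$$\int_{r_0}^\infty[e(r)-m(t)]_+\,dr\le\tfrac12\|\phi_{r_0}-\theta_t\|^2. \tag{6}$$

Take $r_0=t$. □

*Proof of (2).* A gradient step $x\mapsto x^+$ of size $\eta\le1/\beta$ on a convex $\beta$-smooth function $F$ satisfies the standard inequality

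$$\|x^+-z\|^2\le\|x-z\|^2+2\eta\,\big(F(z)-F(x^+)\big)\qquad\text{for all }z.$$

Apply it to the uniform step with $z=\theta_t$, and then to the scheduled step with $z=\phi_{t+1}$. The quantity $\|\theta_t-\phi_t\|^2/(2\eta)$ increases by at most

$$m_t-e_{t+1}+\sum_kp_{t,k}\,\ell_k(t+1)\le(m_t-m_{t+1})+(K-1)(e_{t+1}-m_{t+1}+\lambda_{t+1}).$$

Sum over $t<T$. Applying the same inequality to the uniform steps after $T$, with $z=\theta_T$, bounds the left side of (2) by $\|\theta_T-\phi_T\|^2/(2\eta)$. □

## B PROOF OF THE CHARACTERIZATION

In this appendix, "smooth" means $C^\infty$.

### B.1 From curves to paths

**Lemma 1.** *Suppose (3) holds and $\gamma>0$. There are a smooth convex $f$ with minimum $0$, a bounded solution $\bar y$ of $\dot{\bar y}=-\nabla f(\bar y)$ on $[0,\infty)$, and a smooth path $y$ on $[0,T]$ equal to $\bar y$ near $t=0$, such that*

$$|f(\bar y_t)-e(t)|\le\gamma\ \ (t\ge0),\qquad |f(y_t)-m(t)|\le\gamma\ \ (t\le T), \tag{7}$$

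$$\langle\dot y+\nabla f(y),\,y-\bar y\rangle\le(K-1)(e-m+\epsilon)+\gamma\quad\text{on }[0,T]. \tag{8}$$

*Proof.* Let $\alpha(t)$ denote the right side of (3).

**Step 1: a model in which area equals half the squared distance.** Take the maximum of zero and finitely many tangent lines of $e$ to obtain $\hat e$ with $e-\gamma/2\le\hat e\le e$. This function is convex, piecewise linear and eventually zero. It is therefore a finite sum

$$\hat e(t)=\sum_iw_i^2[\tau_i-t]_+,\qquad w_i>0.$$

Set $f_0(y)=\sum_iw_i|y_i|$ and $\psi_t=(w_i[\tau_i-t]_+)_i$. Then $\psi$ is a subgradient flow of $f_0$, and $f_0(\psi_t)=\hat e(t)$. For $S\ge t$,

$$\tfrac12\|\psi_S-\psi_t\|^2=\tfrac12\sum_iw_i^2[\min(\tau_i,S)-t]_+^2=\int_t^S\big(\hat e(r)-\hat e(S)\big)\,dr.$$

Let $S(t)$ be the least $r\ge t$ with $\hat e(r)\le m(t)$, and put $D_t=\psi_{S(t)}-\psi_t$. The path $D$ is continuous, because $\hat e$ decreases strictly until $\psi$ reaches zero. Its coordinates are nonpositive. By (3),

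$$\tfrac12\|D_t\|^2=\int_t^\infty[\hat e(r)-m(t)]_+\,dr\le\alpha(t). \tag{9}$$

In particular $D_0=0$. The segment from $\psi_t$ to $\psi_t+D_t$ lies in the nonnegative orthant, where $f_0=\langle w,\cdot\rangle$. The value of $f_0$ at its far end is $\min(\hat e(t),m(t))\in[m(t)-\gamma/2,\,m(t)]$.

**Step 2: smoothing.** Fix $\delta\in(0,1)$ with $\delta e(0)\le\gamma/4$. For $\nu>0$, let

$$f(y)=\sum_iw_i\Big(\sqrt{y_i^2+\nu^2}-\nu\Big),$$

and let $\bar y$ be its gradient flow from $\psi_0$. Since $0\le f_0-f\le\nu\sum_iw_i$, convexity gives $\frac d{dt}\frac12\|\bar y-\psi\|^2\le\nu\sum_iw_i$. Moreover $\psi_t=0$ for $t\ge\max_i\tau_i$, and $\|\bar y_t\|$ is nonincreasing. Hence $\bar y$ is bounded, and $\bar y\to\psi$ uniformly on $[0,\infty)$ as $\nu\to0$.

Choose a smooth path $\tilde D$ that vanishes near $0$ and satisfies $\|\tilde D_t\|\le\|D_t\|$ and $\|\tilde D_t-D_t\|\le2\nu$. One obtains it by shortening $D_t$ to length $[\|D_t\|-\nu]_+$ and mollifying at a sufficiently small scale. Put

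$$y=\bar y+(1-\delta)\tilde D.$$

By Step 1, (7) holds for small $\nu$. Convexity and $|\partial_if|\le w_i$ give

$$\langle\nabla f(y),\tilde D\rangle\le\frac{f(\bar y+\tilde D)-f(y)}{\delta},\qquad-\langle\nabla f(\bar y),\tilde D\rangle\le\sum_iw_i|\tilde D_i| .$$

As $\nu\to0$, the right sides converge uniformly to $\langle w,D\rangle$ and $-\langle w,D\rangle$. We can therefore fix $\nu$ so that (7) holds and

$$\langle\nabla f(y)-\nabla f(\bar y),\,y-\bar y\rangle\le\gamma/2. \tag{10}$$

**Step 3: storing unused distance.** Choose a smooth function $\tilde\alpha$ with $\tilde\alpha(0)=0$ and $\alpha'<\tilde\alpha'\le\alpha'+\gamma/4$. Choose a smooth $\zeta:[0,T]\to[0,1]$ that vanishes near $0$, equals $1$ wherever $\tilde D\ne0$, and satisfies

$$2t\,|\zeta'(t)|\max\tilde\alpha'\le\gamma/4.$$

A slowly varying cutoff in $\log t$ has these properties.

Append one coordinate on which $f$ does not depend. Give it the value $0$ along $\bar y$ and the value

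$$\zeta(t)\sqrt{2\tilde\alpha(t)-(1-\delta)^2\|\tilde D_t\|^2}$$

along $y$. By (9), the radicand is positive for $t>0$, so the extended path is smooth. Statements (7) and (10) are unaffected.

Now $\frac12\|y-\bar y\|^2=\zeta^2\tilde\alpha$, whose derivative is at most $\alpha'+\gamma/2$. The left side of (8) is this derivative plus the left side of (10). □

### B.2 From paths to tasks

**Lemma 2** (Realization)**.** *Let $K\ge4$. Let $f$ be smooth and convex with minimum $0$, and let $\bar y$ be a bounded gradient-flow trajectory of $f$. Let $y$ be a smooth path on $[0,T]$ equal to $\bar y$ on $[0,t_0]$, where $0<t_0<T$, and put $v=\dot y+\nabla f(y)$. Suppose a smooth function $d$ satisfies $d(0)=0$ and*

$$d>0,\qquad\langle v,y-\bar y\rangle<(K-1)\,d\qquad\text{on }(0,T].$$

*Then for every $\gamma>0$ there are a $K$-task instance satisfying Assumption 1 and a schedule with these properties. The uniform curve is within $\gamma$ of $f(\bar y)$ on $[0,\infty)$, the schedule's curve is within $2\gamma$ of $f(y)$, and every lead is at least $f(\bar y)-f(y)-d-\gamma$.*

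*Proof.* **Step 1: a time-dependent wall.** The function $v$ vanishes on $[0,t_0]$. By compactness, some $\kappa\in(0,K-1)$ satisfies $\langle v,y-\bar y\rangle<\kappa d$ on $(0,T]$. Define

$$z_t=(y_t,d(t)),\qquad\bar z_t=(\bar y_t,0),\qquad n_t=(-v_t,\kappa).$$

Then $\langle n_t,z_t-\bar z_t\rangle\ge0$, with strict inequality for $t>0$. Choose $\rho\in(0,\gamma]$ so that this quantity is at least $2\rho$ on $[t_0/2,T]$.

Let $g$ be smooth and nondecreasing, equal to $-\rho$ on $[0,t_0/2]$ and to $\rho$ on $[t_0,T]$. Choose $\nu>0$ with $\nu\|z_t-\bar z_t\|^2<\rho$ on $[0,T]$, and set

$$\Psi_t(z)=g(t)+\langle n_t,z-z_t\rangle+\nu\|z-z_t\|^2 .$$

For $t\le T$,

$$\Psi_t(z_t)=g(t),\qquad\nabla\Psi_t(z_t)=n_t,\qquad\Psi_t(\bar z_t)<0. \tag{11}$$

**Step 2: a clock that makes the wall one convex function.** Let $Q(\xi)=\frac12\xi_1^2+\xi_2^2$ on $\mathbb R^2$. Its gradient flow from $(\sigma,\sigma^2)$ is

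$$\xi(t)=\big(\sigma\exp(-t),\,\sigma^2\exp(-2t)\big),$$

which stays on the parabola $\xi_2=\xi_1^2$. Take $\sigma>0$ with $Q(\xi(0))\le\gamma$.

Write $\Psi_t(z)=\nu\|z\|^2+\langle A(\xi_1(t)),z\rangle+B(\xi_1(t))$. Extend $A$ and $B$ to smooth compactly supported functions on $\mathbb R$. This defines $\Psi_t$ for all $t\ge0$.

We can arrange that $\Psi_t(\bar z_t)<0$ for all $t\ge0$. By continuity it holds slightly beyond $T$. Since $\bar z$ is bounded, it can be enforced at the remaining times by subtracting from $B$ a large nonnegative bump supported in $\{\xi_1<\xi_1(T)\}$.

Let $J$ be a smooth compactly supported map equal to the identity on the unit ball, and put $J_R(z)=RJ(z/R)$. Define

$$G(z,\xi)=\nu\|z\|^2+\langle A(\xi_1),J_R(z)\rangle+B(\xi_1)+\Lambda(\xi_1^2-\xi_2).$$

The second derivatives of $J_R$ are $O(1/R)$. Fix $R$ so large that $\nabla^2_{zz}G\succeq\nu I$ everywhere and the open ball of radius $R$ contains both paths $z$ and $\bar z$.

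There are constants $C_1,C_2$, independent of $\Lambda$, with $\|\nabla_z\partial_{\xi_1}G\|\le C_1$ and $\partial^2_{\xi_1}G\ge2\Lambda-C_2$. Also, $G$ is affine in $\xi_2$ with constant slope. By the Schur complement criterion, $G$ is jointly convex once $2\Lambda-C_2\ge C_1^2/\nu$. Fix such a $\Lambda$.

The added term vanishes on the parabola, so $G(z,\xi(t))=\Psi_t(z)$ whenever $\|z\|\le R$.

**Step 3: the tasks.** Let $h$ be smooth and convex, zero on $(-\infty,0]$, with $0\le h'\le1$ and $h'(\rho)=1$. Let $P\ge0$ be smooth, convex and superlinear, and zero on a neighborhood of the range of $d$. Let $b_2,b_3,b_4\in\mathbb R^2$ be unit vectors summing to zero, and put $b_k=0$ for $k>4$.

For constants $c,N>0$ to be chosen, define on the coordinates $(y,x,\xi)$

$$L=f(y)+Q(\xi)+P(cx)+h\big(G((y,cx),\xi)\big),$$

$$L_1=L-(K-1)\,cx,\qquad L_k=L+cx+N\langle b_k,\xi\rangle\quad(k\ge2).$$

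These losses are smooth and convex, and their mean is $L$. They are bounded below because $P$ and $Q$ dominate the linear terms. The initial point is $(\bar y_0,0,\xi(0))$.

Along $(\bar y_t,0,\xi(t))$ we have $G<0$, so the wall has zero value and zero gradient there. This path is therefore the uniform run. Its mean loss $f(\bar y_t)+Q(\xi(t))$ tends to zero, so $L^\star=0$.

**Step 4: the schedule.** We choose $p$ so that $(y_t,\,d(t)/c,\,\xi(t))$ is its run. By (11), $G=g(t)$ and $\nabla_zG=n_t$ along this path. There are three equations to check.

- The $y$-equation is $\dot y=-\nabla f(y)+h'(g)\,v$, whatever $p$ is. It holds because $h'(g)=1$ wherever $v\ne0$.
- The $x$-equation is $\dot d/c=c\,\big(Kp_1-1-\kappa h'(g)\big)$. It determines
$$p_1=\frac{1+\kappa h'(g)+\dot d/c^2}{K}.$$
Since $\kappa<K-1$, a large $c$ gives $0\le p_1\le1-\iota$ on $[0,T]$ for some $\iota>0$.
- The $\xi$-equation reduces to $N\sum_{k=2}^4p_kb_k=-h'(g)\nabla_\xi G$. Its right side is bounded and independent of $N$. The triangle with vertices $b_2,b_3,b_4$ contains a disc around zero. For large $N$, barycentric coordinates therefore give continuous $p_2,p_3,p_4\ge0$ that solve the equation and sum to $1-p_1$.

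Set $p_k=0$ for $k>4$. The run has mean loss $f(y)+Q(\xi)+h(g)$, where $0\le h(g)\le\rho\le\gamma$.

The two runs have the same clock, so the terms containing $N$ cancel in the leads. Thus

$$\ell_k=f(\bar y)-f(y)-h(g)-d\quad(k\ge2),\qquad \ell_1=\ell_2+Kd .\qquad\square$$

### B.3 Proof of Theorem 2

*Necessity.* Apply Theorem 1 to a $\gamma$-approximation. This gives

$$\int_t^\infty[e(r)-m(t)-2\gamma]_+\,dr\le(K-1)\int_0^t(e-m+\epsilon+3\gamma)\,dr.$$

Let $\gamma\downarrow0$ and use monotone convergence.

*Sufficiency.* Take $f,\bar y,y$ from Lemma 1, with $y=\bar y$ on $[0,t_0]$. Choose a smooth $d$ with $d(0)=0$ and $d>0$ on $(0,T]$, such that

$$d\le e-m+\epsilon+2\gamma\ \text{ on }[0,T],\qquad d\ge e-m+\epsilon+\gamma\ \text{ on }[t_0,T].$$

The hypothesis of Lemma 2 holds on $(0,t_0]$ because $v=0$ there. It holds on $[t_0,T]$ by (8).

By (7), both curves of the resulting instance are within $3\gamma$ of their targets. Every lead is at least

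$$(e-m-2\gamma)-(e-m+\epsilon+2\gamma)-\gamma=-\epsilon-5\gamma .$$

Since $\gamma$ is arbitrary, the triple is attainable. □

## C POWER LAWS

*Proof of Corollary 1(i).* The function $a(s-1)-K(s^a-1)$ is strictly convex, vanishes at $s=1$ with negative slope, and tends to infinity. So $s^\star$ is well defined, and on $[1,\infty)$ the function is nonpositive exactly on $[1,s^\star]$.

Let $\epsilon=0$ and $\mu=\liminf_T m_0^\star(T)/e(T)\in[0,1]$. Every prefix of a zero-lag schedule has zero lag, so $m(r)\ge m_0^\star(r)$ for $r\le T$. Hence the right side of (1) at time $T$ is at most

$$(K-1)(1-\mu+o(1))\,\frac{T^{1-a}}{1-a},$$

uniformly over such schedules. Choose horizons tending to infinity, and schedules, with $m(T)/e(T)\to\mu$. Substitute $r=Tx$ in (1), divide by $T^{1-a}$, and apply Fatou's lemma:

$$\int_1^\infty[x^{-a}-\mu]_+\,dx\le\frac{(K-1)(1-\mu)}{1-a}.$$

This forces $\mu>0$. Write $\mu=s^{-a}$ with $s\ge1$, evaluate the integral, and multiply by $(1-a)s^a$. The result is

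$$a(s-1)-(s^a-1)\le(K-1)(s^a-1),$$

so $s\le s^\star$.

For $\epsilon>0$, use

$$\int_0^\infty[e(r)-\delta]_+\,dr\sim\frac a{1-a}\,\delta^{-(1-a)/a}\qquad(\delta\downarrow0). \tag{12}$$

By (1), this integral at $\delta=m(T)$ is at most $(K-1)\epsilon T+K\int_0^Te=(1+o(1))(K-1)\epsilon T$. Monotonicity in $\delta$ and (12) give the bound. □

*Proof of Corollary 1(ii).* Let $\epsilon=0$ and $\tau=1+t$. Let $s(\tau)$ solve

$$\tau s'=s\left(\frac{K(s^a-1)}{a(s-1)}-1\right),\qquad s(1)=1. \tag{13}$$

The right side extends smoothly to $s=1$. It is positive on $[1,s^\star)$ and zero at $s^\star$, so $s$ increases to $s^\star$.

Put $m=(s\tau)^{-a}$. The left side of (3) is $\int_\tau^{s\tau}(r^{-a}-m)\,dr$. It vanishes at $t=0$, and by (13) its derivative is

$$-(e-m)+(s-1)\tau\cdot a(s\tau)^{-a-1}(s+\tau s')=(K-1)(e-m).$$

Thus (3) holds with equality, and Theorem 2 applies.

This computation is valid for every $a>0$. For $a=1$, (13) gives $s=\tau^{K-1}$. For $a>1$, its right side grows like $s^a$, so $s$ blows up and $m$ reaches zero in finite time. This proves the remark after the corollary.

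For $\epsilon>0$, define $m(t)\in(0,e(t)]$ by setting the left side of (3) equal to $(K-1)\epsilon t$. That side is jointly continuous in time and level, and it decreases strictly from $\infty$ to $0$ as the level rises to $e(t)$. So $m$ is well defined and continuous, and it satisfies (3). Its asymptotics follow from (12) and $\int_0^te=o(t)$. □

*Proof of Proposition 1.* Write $g=-\dot\theta$ and $\bar g=\nabla L(\theta)$. Multiplying (5) by $1-p_k$ and summing over $k$ gives $\langle K\bar g-g,\,g-\bar g\rangle\ge0$.

So $g$ lies in the ball with diameter $[\bar g,K\bar g]$, and in particular $\langle g,\bar g\rangle\le K\|\bar g\|^2$. Therefore

$$\|g\|^2\le(K+1)\langle g,\bar g\rangle-K\|\bar g\|^2\le K\langle g,\bar g\rangle=-K\dot m.$$

Let $b=(1+a)/2$. Use (6) with $r_0=0$, then Cauchy–Schwarz, then integration by parts:

$$2\int_0^\infty[e(r)-m(t)]_+\,dr\le\int_0^tr^{-b}dr\int_0^tr^b\|g\|^2dr\le\frac{Kt^{1-b}}{1-b}\left(b\int_0^tr^{b-1}m(r)\,dr-t^bm(t)\right).$$

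The inequality between the outer terms involves only the curves and survives uniform limits. By (12), its left side is asymptotic to $\frac{2a}{1-a}(st)^{1-a}$. Its right side is asymptotic to $\frac{4aK}{(1-a)^2}s^{-a}t^{1-a}$. Hence $s\le2K/(1-a)$. □

## D THE TWO-TASK EXAMPLES

Let $H(r)=[r]_+^3/3$.

*Proof of Proposition 2.* Put $q=2a/(1-a)$ and $c=\min(\epsilon,1)/3$. Choose a convex decreasing $C^2$ function $f$ and a concave increasing $C^2$ function $\omega$ with

$$f(y)=y^{-q},\qquad\omega(y)=1-1/\log y\qquad(y\ge3).$$

Starting from $(x,y)=(0,3)$, define

$$L=f(y)+H(x-\omega(y))+H(-x),\qquad L_1=L-cx,\qquad L_2=L+cx.$$

These losses are convex, and they are bounded below because $\omega\le1$. Also $L^\star=0$. The uniform run has $x=0$ and $y^{q+2}=3^{q+2}+q(q+2)t$, so $e(t)=\Theta(t^{-a})$.

Train on task 1 until time $T-2/c$, then on task 2 until $x=0$, and then uniformly. Let $r=x-\omega(y)$. During the first phase,

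$$\dot x=c-[r]_+^2,\qquad\dot y=-f'(y)+[r]_+^2\,\omega'(y).$$

Since $\dot r\le c-[r]_+^2$, we have $r\le\sqrt c$ and $0\le x\le2$. In the second phase $\dot x\le-c$, so that phase ends by time $T$, and the same bounds persist.

By scalar comparison, $y$ is never smaller than in the uniform run. Hence $\lambda\le cx+H(r)\le3c\le\epsilon$. At time $T$ we have $x=0$, so $\lambda(T)=0$ and $m(T)=f(y_T)$.

In the first phase, $\dot y/\omega'(y)\ge[r]_+^2=c-\dot x$. Integrating, and using that $y$ never decreases, gives

$$\int_3^{y_T}y\log^2y\,dy\ge cT-4.$$

Thus $y_T=\Omega(\sqrt T/\log T)$, which gives the stated bound on $m(T)=y_T^{-q}$. □

*Proof of Theorem 3.* Multiplying all losses by a constant rescales time, so we may take $T=1/500$. Fix a convex $C^2$ function $h$ that vanishes on $(-\infty,0]$ and has $0<h'\le1$ on $(0,\infty)$.

Use coordinates $(x,y_+,y_-)$, start at the origin, and write $s=y_++y_-$. For $\sigma\in\{+,-\}$ and a large constant $c$, set

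$$W=x^2/3+H(x-y_+)+H(-x-y_-),$$

$$L=h(1-s)+h(s+10y_{-\sigma}-2)+cW,\qquad L_1=L-cx,\qquad L_2=L+cx.$$

Assumption 1 holds, $L^\star=0$, and $e(0)=h(1)$.

*(i)* By symmetry, take $\sigma=+$. Along the gradient flow of $W-x$ from the origin, $y_-=0$ and $0\le y_+\le x\le3/2$. The flow converges to a minimizer, so $y_+\to3/2$.

Measured in time units of $1/c$, training on task 1 converges to this flow on bounded intervals as $c\to\infty$. For large $c$, it therefore reaches $y_+>5/4$ in time $O(1/c)$. Next, train on task 2 until $x=0$.

As long as the second $h$-term is inactive, the following statements hold.

- Both $y$-coordinates are nondecreasing, and $0\le x\le3/2$.
- The second phase lasts at most $3/(2c)$.
- The term $cW$ never moves $y_-$, and it moves $y_+$ only while $y_+<3/2$.
- The first $h$-term moves each $y$-coordinate at speed at most $1$.

Hence $y_+\le3/2+O(1/c)$ and $y_-=O(1/c)$. For large $c$, the second $h$-term therefore stays inactive.

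The run ends at a point with $x=0$ and $L=0$, after time $O(1/c)\le\gamma T$. Uniform training then leaves it fixed, with both task losses equal to zero. Up to time $T$, the uniform run has $x=0$ and $0\le y_\pm\le T$, so its task losses are nonnegative. Thus $\lambda(T)=0$.

*(ii)* The two instances agree on the open set

$$U=\{s+10\max(y_+,y_-)<2\}.$$

Fix the allocator's seed. If its run stays in $U$ through time $T$, then $s<1/3$ at that time, and $m(T)\ge h(2/3)$ on both instances.

Otherwise, at the common exit time, one $y$-coordinate is at least $1/6$. Consider the instance in which this coordinate is $y_{-\sigma}$. Under every allocation $\dot y_{-\sigma}\ge-11$, so $y_{-\sigma}\ge0.14$ at time $T$. The arguments of the two $h$-terms then sum to $10y_{-\sigma}-1\ge2/5$. Hence $m(T)\ge h(1/5)$.

Every seed thus gives $m(T)\ge h(1/5)$ on at least one instance. On one of the two instances, this event has probability at least $1/2$. Take $c_0=h(1/5)/h(1)$. □
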